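# Lower complexity bounds for a Mehrotra-type predictor–corrector algorithm on nondegenerate semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we prove lower bounds for the Mehrotra-type algorithm of Liu, Liu and Yang [Optim. Methods Softw. 28 (2013), pp. 1179–1194], which solves semidefinite programs of order $n$ in $O(n\log(\mathrm{Tr}(X^0S^0)/\varepsilon))$ iterations. Our bounds hold as $\varepsilon\to0$ on fixed problems that are nondegenerate and strictly complementary. Let $\gamma\in(0,\frac12)$ be the neighbourhood parameter, and let $n$ exceed an absolute constant. We construct an open set of problems, each of which has starting points that require at least $(5n/(3\gamma)-1)\log(\mathrm{Tr}(X^0S^0)/\varepsilon)$ iterations for every $\varepsilon$. On a second open set of problems, the algorithm takes $\Theta(\sqrt{n/\gamma}\,\log(1/\varepsilon))$ iterations from all starting points on or sufficiently near a final segment of the central path. Both sets depend on $n$ and $\gamma$. In both cases the predictor step size tends to one and the safeguard is never used.

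**Keywords:** semidefinite programming; interior-point methods; Mehrotra-type algorithm; lower bounds; nondegeneracy; local convergence

*AMS Subject Classification:* 65K05; 90C22; 90C51

## 1. Introduction

Primal–dual interior-point methods are the standard tool for solving semidefinite programming (SDP) problems to high accuracy, and most implementations follow the predictor–corrector scheme of Mehrotra [10]. For linear programming (LP), Salahi *et al.* [17] made this scheme polynomial by adding a safeguard, which replaces any step that is too short. Koulaei and Terlaky [7] carried their algorithm over to SDP with the Nesterov–Todd (NT) direction [15]. Liu *et al.* [8] pointed out a gap in that analysis. They obtained the bound $O(n\log(\mathrm{Tr}(X^0S^0)/\varepsilon))$ by choosing the predictor step size so that a symmetrized product stays positive semidefinite.

One might expect the factor $n$ in this bound to describe only an initial phase, or only exceptional data. The solution of a generic SDP problem is nondegenerate and strictly complementary [1]. The central path is analytic at such a solution [5], and several interior-point methods converge superlinearly to it [6,9]. See [11] for recent results without strict complementarity.

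Earlier negative results do not contradict this expectation. The LP lower bounds of Todd and Ye [19], Mut and Terlaky [13] and Allamigeon *et al.* [3] concern a bounded range of accuracies on each instance. The examples of Cartis [4] and Salahi *et al.* [17] concern Mehrotra-type methods without the safeguard, and that of Muramatsu and Vanderbei [12] concerns affine scaling. Closest to our subject is the example of Kojima *et al.* [6], which exhibits an obstacle to proving superlinear convergence in SDP when the iterates are not forced to approach the central path tangentially. We know of no published lower bound for the algorithm of [8] that grows with $n$ and persists as $\varepsilon\to0$ on a fixed nondegenerate problem.

In this paper, we prove two such bounds. They hold for every neighbourhood parameter $\gamma\in(0,\frac12)$ and all sufficiently large $n$.

- On a non-empty open set of problems, suitable starting points require at least $(5n/(3\gamma)-1)\log(\mathrm{Tr}(X^0S^0)/\varepsilon)$ iterations for every $\varepsilon$ (Theorem 3.6). For $\gamma\le3/7$, this is within a factor of about four of the upper bound in [8]. Hence no genericity assumption on the data can improve the order of that bound. On a particular nondegenerate problem, the same rate occurs from a central starting point.
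- If the starting point may be perturbed as well, a dependence on $n$ remains. On a second open set of problems, all starting points on or sufficiently near a final segment of the central path require $\Theta(\sqrt{n/\gamma}\,\log(1/\varepsilon))$ iterations as $\varepsilon\to0$ (Theorem 3.7).

Both results come from the off-diagonal block of the error, which has no counterpart in LP. Near the solution, a full predictor step multiplies this block by a linear operator $R$, and a full corrector step multiplies it by $R^2$. We make $R$ have non-real eigenvalues, so that the iterates spiral towards the solution. Along the spiral, or along a part of each turn, the boundary of the neighbourhood admits only steps of the order of the threshold that activates the safeguard.

Section 2 recalls the algorithm and introduces coordinates at a nondegenerate solution. In Section 3, we construct the operator $R$, analyse one iteration and prove the lower bounds. Section 4 contains concluding remarks, and a lemma on a one-dimensional map is proved in the appendix.

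We write $\mathcal S^n$ for the space of real symmetric matrices of order $n$, $\langle M,N\rangle=\mathrm{Tr}(M^{\mathrm T}N)$ for the inner product, and $\|\cdot\|$ for the Frobenius norm or the induced norm of a linear map. The matrix $E_{ij}$ has a one in position $(i,j)$ and zeros elsewhere. The adjoint of a linear map $\mathcal B$ is $\mathcal B^*$, and logarithms are natural.

## 2. SDP problem and preliminary discussions

The primal and dual problems are
$$
\min\{\langle C,X\rangle:\langle A_i,X\rangle=b_i,\ i=1,\dots,m,\ X\succeq0\},\qquad
\max\Big\{b^{\mathrm T}y:\sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\},\tag{1}
$$
where the $A_i\in\mathcal S^n$ are linearly independent. An *open set of problems* is an open subset of the space of all data $(A_1,\dots,A_m,b,C)$. We omit $y$, which is determined by $S$, and put $\mathcal L=\{A_1,\dots,A_m\}^\perp$ and $\mu=\langle X,S\rangle/n$. The neighbourhood $\mathcal N_\infty^-(\gamma)$ consists of the feasible pairs with $X,S\succ0$ and $\lambda_{\min}(XS)\ge\gamma\mu$. We say that a pair is *on the boundary* if equality holds.

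Let $W\succ0$ satisfy $WXW=S$, let $P=W^{1/2}$, and let $H_P(M)$ be the symmetric part of $PMP^{-1}$. The predictor direction is the unique [18] pair in $\mathcal L\times\mathcal L^\perp$ with
$$
H_P(X\Delta S^a+\Delta X^aS)=-H_P(XS).\tag{2}
$$
The predictor step size $\alpha_a$ of [8] is the largest $\alpha\in(0,1]$ such that
$$
H_P((X+\alpha\Delta X^a)(S+\alpha\Delta S^a))=(1-\alpha)H_P(XS)+\alpha^2H_P(\Delta X^a\Delta S^a)\succeq0.\tag{3}
$$
Thus $(1-\alpha_a)/\alpha_a^2$ is the largest eigenvalue of $-H_P(XS)^{-1}H_P(\Delta X^a\Delta S^a)$. In particular, $\alpha_a$ is continuous in the iterate and the data.

For a centring parameter $\sigma$, the corrector direction is the pair in $\mathcal L\times\mathcal L^\perp$ with
$$
H_P(X\Delta S+\Delta XS)=\sigma\mu I-H_P(XS)-\alpha_aH_P(\Delta X^a\Delta S^a).\tag{4}
$$
A step size $\alpha\in[0,1]$ is *admissible* if $(X,S)+\alpha(\Delta X,\Delta S)\in\mathcal N_\infty^-(\gamma)$, and $\alpha_c$ is the largest admissible step size. By orthogonality,
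$$
\mu(\alpha)=(1-\alpha+\alpha\sigma)\mu.\tag{5}
$$

**Algorithm 1** (Liu *et al.* [8]). *Let $\gamma\in(0,\frac12)$, $\tau=3\gamma/(5n)$ and $(X^0,S^0)\in\mathcal N_\infty^-(\gamma)$. While $\langle X,S\rangle>\varepsilon$, repeat the following steps.*

1. *Solve (2) and compute $\alpha_a$ from (3).*
2. *If $\alpha_a\ge0.1$, solve (4) with $\sigma=(1-\alpha_a)^3$ and compute $\alpha_c$.*
3. *(Safeguard) If $\alpha_a<0.1$ or $\alpha_c<\tau$, solve (4) with $\sigma=\gamma/(1-\gamma)$ and compute $\alpha_c$.*
4. *Replace $(X,S)$ by $(X,S)+\alpha_c(\Delta X,\Delta S)$.*

The proof of [8, Theorem 3.10] shows that, for $\gamma\le3/7$, every iteration multiplies $\mu$ by at most $1-\tau/4$. The algorithm is invariant under the scalings $(X,S)\mapsto(DXD^{\mathrm T},cD^{-\mathrm T}SD^{-1})$ with $D$ non-singular and $c>0$, because they change (2)–(4) only by an orthogonal similarity and the factor $c$.

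*Remark 1.* The algorithm of [7] takes for $\alpha_a$ the largest feasible predictor step size in $(0,1]$. This quantity is continuous, and it is at least the one given by (3) [8, Lemma 2.1]. The two agree at central points, where the NT-scaled predictor directions commute. We use nothing else about $\alpha_a$, so our results hold for both rules.

Suppose that (1) has a strictly complementary solution. We only need the case $\operatorname{rank}X^*=2$. After a scaling, the problem is in *normal form*:
$$
X^*=\operatorname{diag}(I_2,0),\qquad S^*=\operatorname{diag}(0,I_{n-2}).
$$
We partition an element $e=(\xi,\zeta)$ of $\mathcal L\times\mathcal L^\perp$ as
$$
\xi=\begin{pmatrix}B&U\\U^{\mathrm T}&Z\end{pmatrix},\qquad
\zeta=\begin{pmatrix}Y&T\\T^{\mathrm T}&K\end{pmatrix},\qquad G:=U+T,\tag{6}
$$
and call $(Y,Z,G)$ its *coordinates*. Subscripts and superscripts on $e$ are inherited by its blocks.

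The problem is *regular* if $e\mapsto(Y,Z,G)$ is bijective. If the coordinates of $e$ vanish, then $0=\langle\xi,\zeta\rangle=-2\|U\|^2$. Hence regularity means that no non-zero $\xi\in\mathcal L$ has $U=0$ and $Z=0$, and no non-zero $\zeta\in\mathcal L^\perp$ has $T=0$ and $Y=0$. These are the two nondegeneracy conditions of [1], and they imply that the solution is unique. The *distance* between two regular problems in normal form is the norm of the difference of their maps $(Y,Z,G)\mapsto e$.

The following facts are known [2,5,14]. We include the short proof.

**Lemma 2.1.** *A regular problem is strictly feasible, and its central path is analytic at $\mu=0$. All nearby data define regular problems, and a scaling close to the identity brings each of them to a nearby normal form.*

*Proof.* The derivative of $\frac12(XS+SX)$ at $(X^*,S^*)$ in the direction $e$ has blocks $Y$, $G/2$ and $Z$. By the implicit function theorem, the feasibility equations together with $XS+SX=2\mu I$ have a solution near $(X^*,S^*)$ that is analytic in $\mu$ and the data.

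Let $\mu=0$. In an eigenbasis of $X$, with eigenvalues $x_1,x_2$ near one and the others near zero, we have $(x_i+x_j)S_{ij}=0$. Thus the first two rows of $S$ vanish. The remaining diagonal entries of $S$ are near one, so $x_j=0$ for $j\ge3$. This gives the nearby normal form, and bijectivity is an open condition.

For small $\mu>0$, the coordinates of $(X-X^*,S-S^*)$ are $\mu(I,I,0)+O(\mu^2)$. Hence $X,S\succ0$, and the Lyapunov equation $XS+SX=2\mu I$ forces $S=\mu X^{-1}$. ∎

## 3. Lower bounds for the algorithm

We first scale the iterates so that they stay bounded and positive definite as $\mu\to0$. We then construct the problems and reduce an iteration to a map in one complex variable. The main results are proved at the end of the section.

### 3.1 Scaling procedure

Write an iterate of a regular problem in normal form as $(X,S)=(X^*,S^*)+\mu e$. By its coordinates we mean those of $e$. They satisfy $\mathrm{Tr}\,Y+\mathrm{Tr}\,Z=n$.

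With $D=\operatorname{diag}(I_2,\mu^{-1/2}I_{n-2})$, put
$$
\hat X=DXD=\begin{pmatrix}I+\hat B&\hat U\\ \hat U^{\mathrm T}&Z\end{pmatrix},\qquad
\hat S=\mu^{-1}D^{-1}SD^{-1}=\begin{pmatrix}Y&\hat T\\ \hat T^{\mathrm T}&I+\hat K\end{pmatrix}.\tag{7}
$$
Here a hat multiplies $U,T,G$ by $\sqrt\mu$ and multiplies $B,K$ by $\mu$. We apply the same convention, with the current $\mu$, to every element of $\mathcal L\times\mathcal L^\perp$. Then $\hat X=X^*+\hat\xi$ and $\hat S=S^*+\hat\zeta$, and $\hat X\hat S$ is similar to $XS/\mu$.

### 3.2 Error operator

From now on, assume that
$$
n\ge6,\qquad n(1-\gamma)>1330\gamma.\tag{8}
$$
This holds for all $\gamma\in(0,\frac12)$ if $n\ge1330$, and for all $n\ge6$ if $\gamma\le0.004$. By (8), the number $\omega=(n-3\gamma)/(n+1327)$ exceeds $\gamma$. We will keep $Y$ and $Z$ near
$$
\bar Y=\operatorname{diag}(\gamma,36\omega),\qquad
\bar Z=\operatorname{diag}(\gamma,\gamma,\omega,1296\omega,\omega,\dots,\omega),\tag{9}
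$$
whose traces add up to $n$.

Let $L$ be a subspace of $\mathbb R^{2\times(n-2)}$, and let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $L$ and $L^\perp$. Define
$$
\Omega G=\bar Y\,\Pi G+(\Pi^\perp G)\bar Z,\qquad \Gamma G=\bar Y^{1/2}G\bar Z^{1/2}+\Omega G.
$$
Put $U=\Pi G$, $T=\Pi^\perp G$, $p=\bar Y_{ii}^{1/2}$ and $q=\bar Z_{jj}^{1/2}$. Then
$$
(\Omega G)_{ij}=p^2U_{ij}+q^2T_{ij},\qquad(\Gamma G)_{ij}=(p+q)(pU_{ij}+qT_{ij}).
$$
If $\Gamma G=0$, then each $T_{ij}$ is a negative multiple of $U_{ij}$, and $\langle U,T\rangle=0$ gives $G=0$. We may therefore define the *error operator* $R=\Gamma^{-1}\Omega$.

**Lemma 3.1.** *Let $\rho$ be non-real with $|\rho-\frac12|<\frac5{14}$, and let $0<\nu\le1$. There is a subspace $L$ of dimension $n-2$ with the following properties.*

(i) *$R$ is diagonalizable over $\mathbb C$. It has the simple eigenvalues $\rho$ and $\bar\rho$, and its other eigenvalues lie in $(0,\frac12]$.*

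(ii) *An eigenvector $\mathbf G$ for $\rho$ has zero first row, and the first row of $\Pi^\perp\mathbf G$ is $(1,-i\nu,0,\dots,0)$.*

*Proof.* Call the positions $(1,1),(1,2),(2,3),(2,4)$ special. For the other positions, put $E_{1j}$ in $L$ and $E_{2j}$ in $L^\perp$. These matrices are eigenvectors of $R$, with eigenvalues $\min\{p,q\}/(p+q)\in(0,\frac12]$.

Let $\kappa(\lambda)=6(6-7\lambda)/(7\lambda-1)$. For $\lambda\neq\frac17$, the equation $\Omega G=\lambda\Gamma G$ at the special positions reads
$$
(1-2\lambda)(U_{1j}+T_{1j})=0\quad(j=1,2),\qquad T_{23}=\kappa(\lambda)U_{23},\qquad U_{24}=\kappa(\lambda)T_{24}.
$$
The number $\rho$ lies in the open disc with diameter $[\frac17,\frac67]$, so $\kappa=\kappa(\rho)$ has positive real part. Since $(1-\nu^2)/|\kappa|\le(1+\nu^2)/\operatorname{Re}\kappa$, there are $v_1,v_2\in\mathbb C$ with
$$
|v_1|^2=|v_2|^2=\frac{1+\nu^2}{2\operatorname{Re}\kappa},\qquad v_1^2+v_2^2=\frac{1-\nu^2}{\kappa}.
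$$
On the special positions, in the order listed, set
$$
\mathbf U=(-1,\ i\nu,\ v_1,\ \kappa v_2),\qquad \mathbf T=(1,\ -i\nu,\ \kappa v_1,\ v_2).
$$
Then $\sum_j\mathbf U_j\mathbf T_j=\sum_j\overline{\mathbf U}_j\mathbf T_j=0$. Hence the real and imaginary parts of $\mathbf U$ span a plane in $\mathbb R^4$, and those of $\mathbf T$ span its orthogonal complement. Put the first plane in $L$ and the second in $L^\perp$.

Now $\mathbf G=\mathbf U+\mathbf T$ is an eigenvector for $\rho$ that satisfies (ii), and its conjugate is an eigenvector for $\bar\rho$. For $\lambda=\frac12$, only two linear conditions remain on the four special positions. This supplies the last two eigenvectors. ∎

Fix such an $L$. Let $\mathcal V$ be the sum of the eigenspaces of $R$ for its real eigenvalues, with a Euclidean norm $|\cdot|$ in which an eigenbasis is orthonormal. Every $G$ has a unique decomposition
$$
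G=\operatorname{Re}\Big(\frac{z}{1-\rho}\,\mathbf G\Big)+F,\qquad z\in\mathbb C,\quad F\in\mathcal V.\tag{10}
$$
By (ii), the first row of $\Pi^\perp\operatorname{Re}(z\mathbf G)$ has squared norm
$$
Q(z):=(\operatorname{Re}z)^2+\nu^2(\operatorname{Im}z)^2.
$$

Let $h\in\mathbb R$. Take linear maps $\mathcal B:\mathcal S^{n-2}\to\mathcal S^2$, $\mathcal U:\mathcal S^{n-2}\to L^\perp$ and $\mathcal T:\mathcal S^2\to L$ such that $\mathcal U$ and $\mathcal T$ vanish on diagonal matrices and $\gamma(\mathcal B\bar Z)_{11}=h$. The subspaces
$$
\begin{aligned}
\mathcal L&=\{\xi:\ \Pi^\perp U=\mathcal UZ,\ \ B=\mathcal BZ-2\mathcal T^*U\},\\
\mathcal L^\perp&=\{\zeta:\ \Pi T=\mathcal TY,\ \ K=-\mathcal B^*Y-2\mathcal U^*T\}
\end{aligned}\tag{11}
$$
are orthogonal, as one sees by expanding $\langle B,Y\rangle+2\langle U,T\rangle+\langle Z,K\rangle$, and their dimensions are complementary.

Choose a basis $A_1,\dots,A_m$ of $\mathcal L^\perp$, so that $m=n+1$, and put $b_i=\langle A_i,X^*\rangle$ and $C=S^*$. We call the result a *model problem* with parameter $h$. It is regular, because the coordinates determine $U=\Pi G+\mathcal UZ-\mathcal TY$ and hence all blocks. Moreover, $B_{11}=(\mathcal BZ)_{11}$, since $\mathcal TE_{11}=0$.

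### 3.3 Technical results

Let $\eta>0$ be sufficiently small, and put
$$
\bar Z_\eta=\bar Z+2\eta^4\operatorname{diag}(1,1,0,-2,0,\dots,0).
$$
In the next two lemmas, the problem is within distance $\eta^4$ of a model problem whose maps $\mathcal B,\mathcal U,\mathcal T$ lie in a fixed bounded set. Constants in $O(\cdot)$ may depend on this set, on $n,\gamma,\rho,\nu,L,h$ and on the constant $c$ below. They do not depend on $\eta$ or on the iterate.

We call an iterate *trapped* if it is on the boundary and its coordinates, decomposed as in (10), satisfy
$$
\|Y-\bar Y\|+\|Z-\bar Z_\eta\|\le\eta^4,\qquad |z|\ge\tfrac12,\qquad |F|\le2\eta^3|z|,\qquad r:=\sqrt\mu\,|z|\le\eta^8.\tag{12}
$$
A trapped iterate has $\sqrt\mu\le2r$ and $Z\succeq(\gamma+\eta^4)I$. By (11),
$$
\hat G=O(r),\quad \hat U=\Pi\hat G+O(\eta^4r),\quad \hat B,\hat K=O(r^2),\quad \gamma\hat B_{11}=\mu h+O(\eta^4r^2).\tag{13}
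$$
Write the points reached by a full predictor step and a full corrector step as $(X^*,S^*)+\mu e^a$ and $(X^*,S^*)+\mu e^c$.

**Lemma 3.2.** *At a trapped iterate, $1-\alpha_a=O(r)$. If $\sigma=(1-\alpha_a)^3$, then*
$$
Y^a,Z^a,Y^c,Z^c=O(r^2),\qquad \hat G^a=R\hat G+O(\eta^4r),\qquad \hat G^c=R^2\hat G+O(\eta^4r).\tag{14}
$$

*Proof.* We work with the scaled pair (7). Its NT matrix is $W=\operatorname{diag}(Y^{1/2},Z^{-1/2})+O(r)$, since $W$ is a smooth function of the pair. The equation $H_P(M)=0$ is equivalent to $\Sigma(M):=WM+M^{\mathrm T}W=0$. As $X^*S^*=0$, equations (2) and (4) become
$$
\Sigma(\hat X\hat\zeta^a+\hat\xi^a\hat S)=\Sigma(\hat\xi\hat\zeta),\qquad
\Sigma(\hat X\hat\zeta^c+\hat\xi^c\hat S)=\Sigma(\hat\xi\hat\zeta-\alpha_a\Delta\hat X^a\Delta\hat S^a+\sigma I).
$$

Consider an element $e'$ with $\|(Y',Z',\hat G')\|=1$. Then $\hat B',\hat K'=O(r)$, and the contribution of $(Y',Z')$ to $\hat U'$ and $\hat T'$ is $O(r)$. Furthermore,
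$$
\hat X\hat\zeta'+\hat\xi'\hat S=\begin{pmatrix}Y'&\hat G'\\(Y\hat U'+\hat T'Z)^{\mathrm T}&Z'\end{pmatrix}+O(r).
$$
Up to an operator of norm $O(r)$, the common left-hand side therefore splits into three maps. The first two are
$$
Y'\mapsto Y^{1/2}Y'+Y'Y^{1/2},\qquad Z'\mapsto Z^{-1/2}Z'+Z'Z^{-1/2}.
$$
The third gives the upper right block and is within $O(\eta^4)$ of $\hat G'\mapsto(\Gamma\hat G')\bar Z^{-1/2}$. All three have bounded inverses.

The lower left block of $\hat\xi\hat\zeta$ is $(Y\hat U+\hat TZ)^{\mathrm T}$, and its other blocks are $O(r^2)$. Thus $\Sigma(\hat\xi\hat\zeta)$ has diagonal blocks $O(r^2)$ and upper right block $(\Omega\hat G)\bar Z^{-1/2}+O(\eta^4r)$. This proves the assertions about $e^a$.

It follows that $\Delta\hat X^a\Delta\hat S^a$ has lower left block
$$
-\big(Y(\hat U^a-\hat U)+(\hat T^a-\hat T)Z\big)^{\mathrm T}+O(r^3)
$$
and that its other blocks are $O(r^2)$. By (3), $1-\alpha_a=O(r)$, so $\sigma=O(r^3)$. Consequently, $\hat\xi\hat\zeta-\alpha_a\Delta\hat X^a\Delta\hat S^a+\sigma I$ has lower left block $(Y\hat U^a+\hat T^aZ)^{\mathrm T}+O(r^2)$ and other blocks $O(r^2)$. The same argument gives $Y^c,Z^c=O(r^2)$ and $\hat G^c=R\hat G^a+O(\eta^4r)$. ∎

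The next lemma shows that the corrector step size is governed by the function
$$
\alpha(z):=\frac{Q(z)-h}{Q((1+\rho)z)-h},\tag{15}
$$
which does not involve $\mu$.

**Lemma 3.3.** *Fix $c>0$, and consider a trapped iterate with*
$$
Q((1+\rho)z)-h\ge c|z|^2,\qquad \tau+c\le\alpha(z)\le1-c.\tag{16}
$$
*If $\eta$ is sufficiently small, the safeguard is not used, and the admissible step sizes form an interval $[0,\alpha_c]$ with $\alpha_c=\alpha(z)+O(\eta^2)$. The next iterate is on the boundary and depends continuously on the current iterate and the problem. With $s=\alpha_c/(1-\alpha_c)$, it satisfies*
$$
\begin{gathered}
\mu^+=\big((1+s)^{-1}+O(r^3)\big)\mu,\qquad Y^+=Y+O(r^2),\qquad Z^+=Z+O(r^2),\\
z^+=(1+s\rho^2)z+O(\eta^4|z|),\qquad F^+=(I+sR^2)F+O(\eta^4|z|).
\end{gathered}\tag{17}
$$

*Proof.* Take $\sigma=(1-\alpha_a)^3$. Let $t,t^a,t^c$ be the first rows of $\hat T,\hat T^a,\hat T^c$. By (10), (12), (14) and Lemma 3.1, the first rows of $\hat G,\hat G^a,\hat G^c$ are $O(\eta^3r)$. Hence the first rows of $\hat U,\hat U^a,\hat U^c$ are $-t,-t^a,-t^c$ up to the same error. The same facts and (11) give
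$$
\begin{gathered}
\|t^a-t\|^2=\mu Q(z)+O(\eta^3r^2),\qquad \|t^c-t\|^2=\mu Q((1+\rho)z)+O(\eta^3r^2),\\
\hat B^a,\hat B^c,\hat K^a,\hat K^c=O(r^2),\qquad \hat B^a_{11},\hat B^c_{11}=O(\eta^4r^2).
\end{gathered}\tag{18}
$$
To determine $\alpha_c$, we rotate the first two basis vectors through an angle $O(\eta^4)$ so that $Y$ becomes diagonal. All the preceding estimates survive this rotation.

We first compute $Y^c_{11}$. Equation (4) says that $\Sigma(M)=0$ for
$$
M=(\hat X+\Delta\hat X)(\hat S+\Delta\hat S)-\Delta\hat X\Delta\hat S+\alpha_a\Delta\hat X^a\Delta\hat S^a-\sigma I.
$$
The diagonal blocks of $M$ are $O(r^2)$, its upper right block is $\hat G^c+O(r^2)$, and its lower left block $M'$ is $O(r)$. The upper right block of $\Sigma(M)=0$ gives
$$
(M')^{\mathrm T}=-Y^{1/2}\hat G^cZ^{1/2}+O(r^2).
$$
Thus $M_{j1}=O(\eta^3r)$ for all $j\ge2$. Since $\sum_jW_{1j}M_{j1}=0$ and $W_{1j}=O(r)$ for $j\ge2$, we obtain $M_{11}=O(\eta^3r^2)$.

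Up to $O(\eta^3r^2)$, the $(1,1)$ entries of the three products in $M$ are, respectively,
$$
Y^c_{11}-\|t^c\|^2,\qquad \mu h-\|t^c-t\|^2,\qquad \mu h-\|t^a-t\|^2.
$$
Therefore
$$
Y^c_{11}-\|t^c\|^2=\mu Q(z)-\mu Q((1+\rho)z)+O(\eta^3r^2).\tag{19}
$$

Next we reduce admissibility to a scalar inequality. Put $\lambda=\gamma(1-\alpha+\alpha\sigma)$. In the following two displays, all matrices and blocks are evaluated at step size $\alpha$. We have
$$
\hat X=J^{\mathrm T}\operatorname{diag}(I+\hat B,\tilde Z)J,\qquad
J=\begin{pmatrix}I&(I+\hat B)^{-1}\hat U\\0&I\end{pmatrix},\qquad \tilde Z=Z+O(r^2),
$$
and
$$
\Xi(\alpha):=J(\hat S-\lambda\hat X^{-1})J^{\mathrm T}
=\begin{pmatrix}Y-\hat T\hat T^{\mathrm T}+\hat G\hat G^{\mathrm T}-\lambda(I-\hat B)+O(r^4)&\hat G+O(r^3)\\ \hat G^{\mathrm T}+O(r^3)&I+\hat K-\lambda\tilde Z^{-1}\end{pmatrix}.
$$
An admissible $\alpha$ has $\hat X(\alpha)\succ0$ and $\Xi(\alpha)\succeq0$, and the converse holds for $\alpha<1$. The entry $\Xi_{11}$ does not involve $\tilde Z^{-1}$. For all complex $\alpha$ with $|\alpha|\le1$, it equals $\Psi(\alpha)+O(\eta^4r^2)$, where
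$$
\Psi(\alpha)=(1-\alpha)(Y_{11}-\gamma)+\alpha Y^c_{11}-\|t\|^2-2\alpha\langle t,t^c-t\rangle-\alpha^2\|t^c-t\|^2+(1-\alpha)^2\mu h.
$$

Now let $\alpha$ be complex with $|\alpha|\le1-c/2$. Deleting the first row and column of $\Xi(\alpha)$ leaves
$$
\operatorname{diag}\big((1-\alpha)(Y_{22}-\gamma),\ I-\gamma Z^{-1}\big)+O(r).
$$
Since $I-\gamma Z^{-1}\succeq\eta^4I$ and $r\le\eta^8$, this matrix has an inverse of norm $O(\eta^{-4})$. For real $\alpha$ it is positive definite, and so is $\hat X(\alpha)$. The off-diagonal entries in the first row of $\Xi(\alpha)$ are $O(\eta^3r)$. The Schur complement $\Phi(\alpha)$ in position $(1,1)$ is therefore holomorphic and satisfies
$$
\Phi(\alpha)=\Psi(\alpha)+O(\eta^2r^2).
$$
A step size $\alpha\in[0,1-c/2]$ is admissible exactly when $\Phi(\alpha)\ge0$, and it ends on the boundary exactly when $\Phi(\alpha)=0$.

In particular, $\Phi(0)=0$, so $\Psi(0)=O(\eta^2r^2)$. The value $\Psi(1)$ is given by (19), and the leading coefficient of $\Psi$ is given by (18). These three quantities determine the quadratic $\Psi$, and we obtain
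$$
\Psi(\alpha)=\mu\big(Q((1+\rho)z)-h\big)\,\alpha\,(\alpha(z)-\alpha)+O(\eta^2r^2)\qquad(|\alpha|\le1).
$$
By (16), the factor in front of $\alpha(\alpha(z)-\alpha)$ is at least $cr^2$. Rouché's theorem shows that $\Phi$ has exactly two zeros in $|\alpha|\le1-c/2$. One is $0$. The other lies within $O(\eta^2)$ of $\alpha(z)$, and it is simple and, by conjugate symmetry, real. The function $\Phi$ is positive between the zeros and negative after the second one. On $[1-c/2,1]$ we have $\Xi_{11}<0$, so no step size there is admissible.

The second zero is thus $\alpha_c$, and it varies continuously because it is simple. Since $\alpha_c>\tau$ and $\alpha_a>0.1$, the safeguard is not used. Finally, in the original basis,
$$
e^+=\frac{(1-\alpha_c)e+\alpha_ce^c}{1-\alpha_c+\alpha_c\sigma},
$$
and (17) follows from (5) and (14). ∎

We now show that a trapped iterate can be reached in one step from the central path. Write the central path of a regular problem as $(X^*,S^*)+\sum_{j\ge1}\mu^je_j$. Comparing coefficients in $XS=\mu I$ shows that $e_1$ has coordinates $(I,I,0)$ and that
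$$
\begin{pmatrix}Y_j&G_j\\0&Z_j\end{pmatrix}=-\sum_{i=1}^{j-1}\xi_i\zeta_{j-i}\qquad(j\ge2).\tag{20}
$$
Put $\delta=-\lambda_{\min}(\xi_1\zeta_1)$; the proof below shows that the eigenvalues of $\xi_1\zeta_1$ are real. Let $(Y_*,Z_*,G_*)$ be the coordinates of $e_3-\delta e_2$. By (20), $\operatorname{diag}(Y_*,Z_*)$ has trace zero.

Suppose that the smallest eigenvalue of this matrix is simple and belongs to $Y_*$. Then $\theta_0=-\lambda_{\min}(Y_*)/(1-\gamma)$ is positive, and we say that the problem has the *landing point*
$$
(I+Y_*/\theta_0,\ I+Z_*/\theta_0,\ G_*/\theta_0).
$$
Having a landing point is an open condition, and the landing point is continuous in the problem.

**Lemma 3.4.** *Let a regular problem have a landing point, and start Algorithm 1 at the central point with parameter $\mu$. For small $\mu$, the first iteration does not use the safeguard and ends on the boundary. Its result varies continuously under small changes of the problem and the starting point. As $\mu\to0$, the coordinates of $(X^1,S^1)$ tend to the landing point, uniformly on compact sets of such problems.*

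*Proof.* Let primes denote derivatives along the central path. Then $X'S+XS'=I$ and $X''S+XS''=-2X'S'$. By uniqueness, the predictor direction is $-\mu(X',S')$, and the corrector direction is
$$
-(1-\sigma)\mu(X',S')+\tfrac12\alpha_a\mu^2(X'',S'').
$$
At a central point, $PX'P+P^{-1}S'P^{-1}=\mu^{-1/2}I$. The two summands commute, so $PX'S'P^{-1}$ is symmetric. Hence $X'S'$ and its limit $\xi_1\zeta_1$ have real eigenvalues, and (3) gives $1-\alpha_a=\delta\mu+o(\mu)$. Thus $\sigma=O(\mu^3)$, and a full corrector step reaches
$$
(X^*,S^*)+\mu^3(e_3-\delta e_2)+o(\mu^3).
$$

Put $1-\alpha=\mu^2\theta$. By (5), $\mu(\alpha)=\mu^3(\theta+O(\mu))$. Uniformly for $(1-\gamma/2)\theta_0\le\theta\le\mu^{-2}$, the coordinates at step size $\alpha$ are
$$
(I,I,0)+(Y_*,Z_*,G_*)/\theta+o(1).
$$
By (7), both matrices are positive definite there, and
$$
\frac{\lambda_{\min}(X(\alpha)S(\alpha))}{\mu(\alpha)}=1-\frac{(1-\gamma)\theta_0}{\theta}+o(1).
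$$
Near $\theta_0$, the derivatives in $\theta$ converge as well. Indeed, the eigenvalue is simple, and the matrices scaled as in (7) with $\mu^3$ in place of $\mu$ are affine in $\theta$ with convergent coefficients. The ratio therefore crosses $\gamma$ exactly once in this range, with non-zero derivative, at $\theta=\theta_0+o(1)$.

For $0\le\theta\le(1-\gamma/2)\theta_0$, let $v$ be a unit eigenvector for $\lambda_{\min}(Y_*)$, extended by zeros. Then
$$
(v^{\mathrm T}X(\alpha)v)(v^{\mathrm T}S(\alpha)v)=\mu^3\big(\theta-(1-\gamma)\theta_0+o(1)\big)<\gamma\mu(\alpha).
$$
An admissible step has $S(\alpha)\succeq\gamma\mu(\alpha)X(\alpha)^{-1}$, which gives the opposite inequality. Hence the crossing determines $\alpha_c$, and $\alpha_c\to1$. The strict inequalities and the simple crossing persist under small perturbations, and all estimates are locally uniform in the problem. ∎

**Lemma 3.5.** *Let $n\ge1330$, $h\in\mathbb R$ and $\bar G\ne0$. There is a model problem with parameter $h$, whose maps depend continuously on $\bar G$ and $\eta\ge0$, that has the landing point $(\bar Y,\bar Z_\eta,\bar G)$ for all small $\eta>0$.*

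*Proof.* Put $d=36\omega+\gamma-2$ and $d'=36\omega-\gamma$, so that $0<d<d'$. Fix $\phi\in(0,1)$ so small that
$$
d_0:=(1-\phi^2)(d'/d)\cos\phi-1-\phi^2>0.
$$
Let
$$
B_0=\begin{pmatrix}-\cos\phi&\sin\phi\\ \sin\phi&\cos\phi\end{pmatrix},\qquad K_0=\phi(E_{12}+E_{21})\in\mathcal S^{n-2}.
$$
These matrices have disjoint spectra. Hence the equation $B_0U_0-U_0K_0=2(1-\phi^2)\bar G/d$ has a unique solution $U_0$, and $U_0\neq0$. Define
$$
\begin{gathered}
\delta=\|U_0\|^2/d_0,\qquad \theta_0=2\delta^2(1-\phi^2)/d,\qquad (B_1,K_1,U_2)=\delta(B_0,K_0,U_0),\\
B_2=B_1^2+\delta B_1+\theta_0(I-\bar Y),\qquad K_2=K_1^2+\delta K_1+\theta_0(I-\bar Z_\eta).
\end{gathered}
$$
Using $\mathrm{Tr}(\bar Y-I)=\mathrm{Tr}(I-\bar Z_\eta)=d$ and $\langle\bar Y,B_0\rangle=d'\cos\phi$, we find
$$
\begin{gathered}
\mathrm{Tr}\,B_1=\mathrm{Tr}\,K_1=0,\qquad \mathrm{Tr}\,K_2=\|B_1\|^2,\qquad \mathrm{Tr}\,B_2=\|K_1\|^2,\\
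\langle B_1,B_2\rangle+\langle K_1,K_2\rangle=-2\delta^3d_0=-2\|U_2\|^2.
\end{gathered}\tag{21}
$$

We want the first two coefficients of the central path to be
$$
\xi_1=\operatorname{diag}(B_1,I),\quad \zeta_1=\operatorname{diag}(I,K_1),\quad
\xi_2=\begin{pmatrix}B_2&U_2\\U_2^{\mathrm T}&-K_1\end{pmatrix},\quad
\zeta_2=\begin{pmatrix}-B_1&-U_2\\-U_2^{\mathrm T}&K_2\end{pmatrix}.
$$
Set
$$
\mathcal UZ=-\frac{Z_{12}}{\delta\phi}\,\Pi^\perp U_2,\qquad \mathcal TY=\frac{Y_{12}}{\delta\sin\phi}\,\Pi U_2.
$$
By (11), the four matrices lie in the required subspaces if
$$
\mathcal B^*I=-K_1,\quad \mathcal B^*B_1=K_2-2\mathcal U^*U_2,\quad \mathcal BI=B_1,\quad \mathcal BK_1=-B_2-2\mathcal T^*U_2.
$$
The matrices $I,B_1,E_{11}$ form a basis of $\mathcal S^2$. Use the first two equations to define $\mathcal B^*$ on $I$ and $B_1$. By (21), the last two equations then hold after taking inner products with $I$ and with $B_1$. Their inner products with $E_{11}$, together with the condition $\gamma(\mathcal B\bar Z)_{11}=h$, prescribe the inner products of $\mathcal B^*E_{11}$ with $I$, $K_1$ and $\bar Z$. These three matrices are linearly independent, so there is a unique choice of $\mathcal B^*E_{11}$ in their span.

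The elements $e_1$ and $e_2$ have the coordinates required by (20), so they are the coefficients of the central path. Also $-\lambda_{\min}(\xi_1\zeta_1)=\delta$. For $j=3$, (20) gives
$$
Y_3=B_1^2-B_2,\qquad Z_3=K_1^2-K_2,\qquad G_3=B_1U_2-U_2K_1.
$$
Therefore $(Y_*,Z_*,G_*)=\theta_0(\bar Y-I,\bar Z_\eta-I,\bar G)$, which yields the stated landing point. ∎

### 3.4 Iteration complexity

Our first main result shows that the corrector step size can stay just above the threshold $\tau$ for ever.

**Theorem 3.6.** *Let $\gamma\in(0,\frac12)$ and $n$ satisfy (8), and let $m=n+1$.*

(a) *There is a non-empty open set of regular problems with the following property. Each problem in it has starting points in $\mathcal N_\infty^-(\gamma)$, with arbitrarily small duality gap, from which Algorithm 1 takes at least*
$$
\Big(\frac{5n}{3\gamma}-1\Big)\log\frac{\mathrm{Tr}(X^0S^0)}{\varepsilon}
$$
*iterations for every $\varepsilon>0$.*

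(b) *If $n\ge1330$, there are a regular problem and a starting point on its central path for which the same bound holds with $\mathrm{Tr}(X^1S^1)$ in place of $\mathrm{Tr}(X^0S^0)$.*

*In both cases, $\alpha_a\to1$ and the safeguard is never used.*

*Proof.* Choose $\alpha^*\in(\tau,\frac14)$ so close to $\tau$ that $-\log(1-\alpha^*)<\tau/(1-\tau)$. Put
$$
s^*=\frac{\alpha^*}{1-\alpha^*}<\frac13,\qquad \rho=\frac1{2-i\sqrt{4+s^*/2}},\qquad \nu=1,\qquad h=1-5|\rho|^2s^*.
$$
Then $|\rho|^2=(8+s^*/2)^{-1}>\frac6{49}$, $\operatorname{Re}\rho=2|\rho|^2$ and $0<h<1$. Hence $|\rho-\frac12|^2=\frac14-|\rho|^2<(\frac5{14})^2$, and Lemma 3.1 applies. Since $|1+\rho|^2=1+5|\rho|^2$ and $\operatorname{Re}\rho^{-2}=-s^*/2$, we have
$$
\frac{\alpha(z)}{1-\alpha(z)}=\frac{1-h/|z|^2}{5|\rho|^2},\qquad |1+s\rho^2|^2=1+|\rho|^4s(s-s^*).
$$
On the unit circle, $\alpha(z)=\alpha^*$. The map $|z|\mapsto|1+s\rho^2||z|$, with $s=\alpha(z)/(1-\alpha(z))$, thus fixes $1$. Its derivative there is $\lambda_0=1+|\rho|^2s^*h/5>1$.

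Introduce the variable
$$
w=\big((|z|-1)/\eta,\ F/\eta^3\big)\in\mathbb R\times\mathcal V.
$$
At a trapped iterate with $|w|\le1$, condition (16) holds with a fixed $c$. Lemma 3.3 gives
$$
\alpha_c=\alpha^*+O(\eta),\qquad w^+=\Lambda w+O(\eta),\qquad \Lambda=\operatorname{diag}\big(\lambda_0,\ I+s^*R^2|_{\mathcal V}\big).\tag{22}
$$
By Lemma 3.1(i), $\|\Lambda^{-1}\|<1$. Fix $\eta$ small.

We next construct a continuous family of iterates on the boundary, indexed by $u$ in the closed unit ball of $\mathbb R\times\mathcal V$. They will have arbitrarily small gap and satisfy
$$
\|Y-\bar Y\|+\|Z-\bar Z_\eta\|\le\eta^4/2,\qquad |w-u|\le\eta.
$$
For $u=(u_1,u_2)$, let $G(u)$ be given by (10) with $z=1+\eta u_1$ and $F=\eta^3u_2$.

For (a), take the model problem with $\mathcal U=0$, $\mathcal T=0$ and $\mathcal BZ=h\gamma^{-2}Z_{11}E_{11}$. By Lemma 2.1, all data in an open neighbourhood of it have a normal form within distance $\eta^4$. Fix any such problem, and consider the coordinates
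$$
\big(\bar Y+\vartheta\operatorname{diag}(1,-1),\ \bar Z_\eta,\ G(u)\big).
$$
At $\sqrt\mu=0$ and small $\vartheta$, the smallest eigenvalue of $\hat X\hat S$ is simple and equals $\gamma+\vartheta$. For each small $\mu$, the implicit function theorem gives a continuous $\vartheta(u)$ that puts the pair on the boundary. This function tends to zero uniformly as $\mu\to0$, so the family has the required properties.

For (b), let the problem depend on $u$. Take the model problem of Lemma 3.5 with $\bar G=G(u)$, and take the first iterate from its central point with a fixed small parameter. The maps of these problems lie in a bounded set independent of $\eta$, and Lemma 3.4 gives the required properties.

Run the algorithm from this family, and let $w_k(u)$ be the value of $w$ after $k$ further iterations. While the iterates are trapped and $|w|\le1$, we have $r^2\le4\mu$, and $\mu$ decreases geometrically. By (17), the total change in $(Y,Z)$ is then bounded by a constant times the initial gap. If that gap is small enough, induction shows that the iterates remain trapped for as long as $|w_k|\le1$.

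It remains to find a $u$ for which this lasts for ever. We use the classical Lyapunov–Perron argument. The sets
$$
\mathcal K_k=\{u:\ |w_j(u)|\le1\text{ for }0\le j\le k\}
$$
are compact. Put $g_0(u)=w_0(u)-u$, and put $g_{k+1}=w_{k+1}-\Lambda w_k$ on $\mathcal K_k$. By (22), these continuous functions are $O(\eta)$ uniformly in $k$. Extend them to the unit ball, with the same bound, by Tietze's theorem. For small $\eta$, the continuous map
$$
u\mapsto-\sum_{j\ge0}\Lambda^{-j}g_j(u)
$$
sends the ball into itself. By Brouwer's theorem, it has a fixed point $u$. Induction on $k$ now gives
$$
w_k(u)=-\sum_{j\ge1}\Lambda^{-j}g_{k+j}(u)=O(\eta),\qquad u\in\mathcal K_k.
$$

Along this sequence the safeguard is never used, and $\alpha_a\to1$ because $r\to0$. By (5), (22) and the choice of $\alpha^*$, each iteration decreases $\log\mu$ by at most $\tau/(1-\tau)$. Since $(1-\tau)/\tau=5n/(3\gamma)-1$, the bounds follow. ∎

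The starting points in Theorem 3.6 have to be chosen exactly, because $\Lambda$ is expanding. Our second main result allows them to be perturbed.

**Theorem 3.7.** *There are absolute constants $n_0,c_1,c_2>0$ with the following property. Let $n\ge n_0$, $m=n+1$ and $\gamma\in(0,\frac12)$. There is a non-empty open set of regular problems such that each of them has a relatively open set of feasible starting points, containing all central points with sufficiently small $\mu$, from which the number of iterations $N(\varepsilon)$ of Algorithm 1 satisfies*
$$
c_1\sqrt{\frac n\gamma}\le\liminf_{\varepsilon\to0}\frac{N(\varepsilon)}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{\log(1/\varepsilon)}\le c_2\sqrt{\frac n\gamma}.
$$
*Along these sequences, $\alpha_a\to1$ and the safeguard is never used.*

*Proof.* Take $h=0$, and apply Lemma A.1 with $\nu_1=2\sqrt\tau$. This is possible if $n_0\ge1330$ is large enough, since $\tau<0.3/n$. The lemma provides $\rho$ with $\rho^2=\frac14+i\beta$, a value of $\nu$, an angle $\varphi_0$ and a period $N=\Theta(\sqrt{n/\gamma})$.

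Write $z=-i|z|e^{i\varphi}$. Then $\alpha(z)$ is the function $\alpha_\nu(\varphi)$ of the appendix, and (17) gives
$$
\varphi^+=f_\nu(\varphi)+O(\eta^2).
$$
We have $f_\nu^N(\varphi_0)=\varphi_0+\pi$ and $(f_\nu^N)'(\varphi_0)=0$. Hence $f_\nu^N-\pi$ maps every sufficiently short closed interval $I_0$ centred at $\varphi_0$ into its interior. Choose $I_0$ so short that $\tau<\alpha_\nu<\frac78$ on its first $N$ images. Since $Q((1+\rho)z)\ge\nu^2|z|^2$, condition (16) holds near these images with a fixed $c$. For small $\eta$, a sequence of trapped iterates whose angle starts in $I_0$ therefore satisfies (16) at each step, has $s\in[\tau,7]$, and returns to $I_0$ modulo $\pi$ every $N$ steps.

We check that the iterates remain trapped. Since $0<\beta^2<1/112$, every $s\in[\tau,7]$ satisfies
$$
(1+s/4)^2<|1+s\rho^2|^2=1+\frac s2+s^2\Big(\frac1{16}+\beta^2\Big)<1+s.
$$
On $\mathcal V$, the operator $I+sR^2$ has norm at most $1+s/4$. For small $\eta$, the left inequality and (17) show that $|z|$ increases and that $|F|\le2\eta^3|z|$ is preserved. The right inequality shows that $r^2=\mu|z|^2$ decreases geometrically. Thus the total change in $(Y,Z)$ is bounded by a constant times the initial value of $r^2$.

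Consequently, suppose that a trapped iterate has $\varphi\in I_0$, $\|Y-\bar Y\|+\|Z-\bar Z_\eta\|\le\eta^4/2$ and sufficiently small $r$. Then all later iterates are trapped, the safeguard is never used, and $\alpha_a\to1$.

Now take the model problem of Lemma 3.5 whose $\bar G$ has $z=-ie^{i\varphi_0}$ and $F=0$. By Lemma 2.1, all data in a small open neighbourhood have a normal form within distance $\eta^4$ and a landing point as close to $(\bar Y,\bar Z_\eta,\bar G)$ as we wish. By Lemma 3.4, the first iterate satisfies the conditions of the preceding paragraph whenever the starting point is a central point with small $\mu$, or is sufficiently near such a point.

Finally, by Lemma A.1, the sum of $\alpha_\nu$ over one period lies between two positive absolute constants. If $I_0$ and $\eta$ are small enough, the same is true of the decrease in $\log\mu$ over each block of $N$ iterations. As $N=\Theta(\sqrt{n/\gamma})$, the theorem follows. ∎

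*Remark 2.* At a trapped iterate, the safeguard direction would allow a full step. With $\sigma=\gamma/(1-\gamma)$, the linear system in the proof of Lemma 3.2 gives $Y^c=\sigma I+O(r)$, $Z^c=\sigma I+O(r)$ and $\hat G^c=O(r)$, so the resulting point is almost central. Our bounds arise because Algorithm 1 accepts every Mehrotra step of size at least $\tau$. They do not apply to a variant that computes both directions and keeps the better step.

## 4. Conclusions

In this paper, we have shown that, for large $n$, the order of the bound of Liu *et al.* [8] cannot be improved by assuming nondegeneracy, strict complementarity or generic data, even as $\varepsilon\to0$ on a fixed problem. When the starting point is perturbed as well, the algorithm can still take $\Theta(\sqrt{n/\gamma}\,\log(1/\varepsilon))$ iterations. Both conclusions hold for the predictor step size of [8] and for that of [7]. We have not estimated the size of the open sets. We also leave open whether the full factor $n/\gamma$ can occur on a set that is open in both the data and the starting point.

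## Appendix 1

Here we construct the attracting periodic orbit used in Theorem 3.7. Its length comes from a slow passage near an almost fixed point, as in the intermittency of Pomeau and Manneville [16].

For small $\beta>0$, let $\rho$ be the square root of $\frac14+i\beta$ near $\frac12$, and put $\chi=\arg(1+\rho)$. Define
$$
\alpha_\nu(\varphi)=\frac{\sin^2\varphi+\nu^2\cos^2\varphi}{|1+\rho|^2\big(\sin^2(\varphi+\chi)+\nu^2\cos^2(\varphi+\chi)\big)},\qquad
f_\nu(\varphi)=\varphi+\arg\big(1-\alpha_\nu(\varphi)+\alpha_\nu(\varphi)\rho^2\big).
$$
We use $f_\nu$ only where $\alpha_\nu<1$. Note that $f_\nu(\varphi+\pi)=f_\nu(\varphi)+\pi$.

**Lemma A.1.** *There are absolute constants $\beta,\nu_0>0$, with $\beta^2<1/112$ and $|\rho-\frac12|<\frac5{14}$, such that the following holds. For every $\nu_1\in(0,\nu_0]$, there are $\nu\in[\nu_1,1]$, an angle $\varphi_0$ and an integer $N=\Theta(1/\nu_1)$ for which the orbit $\varphi_j=f_\nu^j(\varphi_0)$ satisfies*
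$$
\varphi_N=\varphi_0+\pi,\qquad f_\nu'(\varphi_0)=0,\qquad \frac{\nu_1^2}4<\alpha_\nu(\varphi_j)<\frac78,\qquad \sum_{j=0}^{N-1}\alpha_\nu(\varphi_j)=\Theta(1).
$$
*The constants in $\Theta(\cdot)$ are absolute.*

*Proof.* We begin with $\nu=0$. As $\beta\to0$, we have $\rho=\frac12+i\beta+O(\beta^2)$ and $\chi=\frac23\beta+O(\beta^2)$. On $[-4,-\frac72]\cup[-\frac13,0]$, we have, with convergence of two derivatives,
$$
\alpha_0(\chi\psi)\to\frac{4\psi^2}{9(\psi+1)^2},\qquad
\frac{f_0(\chi\psi)}\chi\to g(\psi):=\psi+\frac{2\psi^2}{2\psi^2+6\psi+3}.
$$
The first limit is at most $\frac{196}{225}<\frac78$ on these intervals. Moreover,
$$
g'(\psi)=1+\frac{12\psi(\psi+1)}{(2\psi^2+6\psi+3)^2}.
$$
On $[-\frac13,0]$ we have $g''>0$ and
$$
g'(-\tfrac13)<0<g'(0),\qquad g(-\tfrac13)=-\tfrac5{33},\qquad g(0)=0.
$$
On $[-4,-\frac72]$ we have $g'>1$, $g(-4)=-\frac{12}{11}$ and $g(-\frac72)=\frac7{26}$.

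Fix $\beta$ so small that the corresponding strict inequalities hold for $\alpha_0$ and $f_0$. From now on, all constants are absolute. The function $\sin\varphi/\sin(\varphi+\chi)$ is increasing on $[0,\pi-\chi)$. Hence $\alpha_0<\frac78$ on the whole interval
$$
I_1=[-\chi/3,\ \pi-7\chi/2].
$$
By convexity and $f_0(0)=0$, we also have $f_0\le0$ on $[-\chi/3,0]$.

On $I_1$, both $\alpha_\nu$ and $f_\nu$ are smooth in $(\varphi,\nu^2)$. For small $\nu$, it follows that $\alpha_\nu<\frac78$ there and that
$$
f_\nu(\varphi)-\varphi=\Theta(\alpha_\nu(\varphi))=\Theta(\varphi^2+\nu^2).\tag{A1}
$$
The properties of $g$ give a unique $\varphi_0(\nu)\in(-\chi/3,0)$ with $f_\nu'(\varphi_0)=0$. They also give a unique $\varphi_*(\nu)\in(\pi-4\chi,\pi-7\chi/2)$ with $f_\nu(\varphi_*)=\varphi_0+\pi$. Both points are continuous in $\nu$.

Let $\tilde f_\nu$ agree with $f_\nu$ up to $\varphi_*$ and continue with slope one beyond it. The orbit of $\varphi_0$ under $\tilde f_\nu$ is strictly increasing. Let $N_\nu$ be the first index at which it reaches or passes $\varphi_*$. We claim that
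$$
k_1/\nu\le N_\nu\le k_2/\nu\tag{A2}
$$
for constants $0<k_1\le k_2$ and all small $\nu$.

By (A1), the orbit has $O(1/\nu)$ points with $|\varphi|\le\nu$. Before reaching $\varphi_*$, it has $O(1+2^{-j}/\nu)$ points with $2^j\nu\le|\varphi|\le2^{j+1}\nu$. Summing over the $O(\log(1/\nu))$ relevant values of $j$ proves the upper bound. For the lower bound, note that $f_\nu\le f_0+O(\nu^2)\le O(\nu^2)$ on $[-\chi/3,0]$. The first positive point of the orbit is therefore $O(\nu^2)$. By (A1), another $\Omega(1/\nu)$ steps are needed to pass $\nu$. This proves (A2).

Put $\nu_2=2k_2\nu_1/k_1$, which is small if $\nu_0$ is small, and let $\ell=N_{\nu_2}$. By (A2), $\ell=\Theta(1/\nu_1)$ and $\ell<N_{\nu_1}$. The continuous function
$$
\nu\mapsto\tilde f_\nu^{\,\ell}(\varphi_0(\nu))-\varphi_*(\nu)
$$
is negative at $\nu_1$ and non-negative at $\nu_2$. Choose a zero $\nu\in[\nu_1,\nu_2]$.

For this $\nu$, the first $\ell$ steps of the orbit are steps of $f_\nu$ within $I_1$, and they end at $\varphi_*$. The next step ends at $\varphi_0+\pi$, so we take $N=\ell+1$. The increments of the orbit add up to $\pi$, and (A1) gives $\sum_{j<N}\alpha_\nu(\varphi_j)=\Theta(1)$. Finally, $\alpha_\nu\ge\nu^2/|1+\rho|^2>\nu_1^2/4$. ∎
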